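# Early stopping and non-parametric regression: A short proof for the critical-radius stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raskutti, Wainwright and Yu introduced a rule for stopping kernel gradient descent that is computed from the eigenvalues of the kernel matrix, and they bounded its error by the critical radius of the kernel class. We give a short, self-contained proof of their upper bounds. One telescoping inequality reduces the error of every iterate before the stopping time to a single quadratic form in the noise, and one Gaussian integral controls that form. The argument retains or improves their explicit constants, bounds the Hilbert norm of the error at the same time, and also covers kernel ridge regression. One further lemma handles random design without empirical process theory. Their lower bound for iterations after the stopping time is false as stated; we give a counterexample and prove a corrected bound that is sharp up to a factor of four.

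## 1 Introduction

An iterative fitting procedure that runs for too long will reproduce the noise in its data. Stopping it early is a form of regularization, in which the elapsed time takes the place of an inverse penalty parameter. The statistical problem is to decide from the data when to stop.

For least-squares regression, this problem has usually been studied by diagonalizing the iteration and treating bias and variance separately, as in work on $L^2$-boosting [5] and on gradient descent in a reproducing kernel Hilbert space (RKHS) [2, 3, 18]. By this route, Raskutti, Wainwright and Yu [14] obtained optimal rates for a computable rule based on the local Rademacher complexity. A second line of work follows the distance from the iterates to a reference function. Wei, Yang and Wainwright [16] treat averaged iterates and general losses using localized Gaussian complexities. Vaškevičius, Kanade and Rebeschini [15] give a short analysis by offset complexities, for a stopping time that depends on the unknown reference function. Closest to our argument is the work of Paik, Zhou, Telgarsky and Tibshirani [13]. They isolate a "basic inequality" for the last iterate, which has roots in the optimization literature, and deduce risk bounds of order $\sqrt{d/n}$ for $d$-dimensional generalized linear models. Is so coarse an inequality enough to recover the bounds of [14], for the same rule and with the same constants?

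We show that it is. The basic inequality controls the sum of the empirical error and a multiple of the Hilbert-norm error. This sum is a squared Hilbert norm in its own right, so the noise term can be handled by completing a square. What remains is one random variable that does not depend on the iteration, and whose mean is bounded by the quantity that defines the stopping rule.

Theorem 1 below is the main theorem of [14], with stronger upper bounds and with a necessary correction to its lower bound. Its proof quotes no concentration inequality. Theorem 2 is the extension to random design, whose only outside ingredient is the Golden–Thompson trace inequality. Section 3.3 compares the proofs and records the origin of each tool, and Section 3.4 treats ridge regression. Statements from [14] are quoted from its arXiv version.

## 2 Background and problem formulation

We first fix the model and the algorithm.

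### 2.1 Non-parametric regression and kernel classes

Let $\mathcal H$ be an RKHS with kernel $\mathbb K$. We observe
$$y_i=f^*(x_i)+w_i,\qquad i=1,\dots,n,$$
where $\|f^*\|_{\mathcal H}\le 1$. Given the design $x_1,\dots,x_n$, the noise variables are independent and satisfy $\mathbb E e^{uw_i}\le e^{u^2\sigma^2/2}$ for all real $u$. These are the assumptions under which the proofs in [14] operate. The design is fixed unless stated otherwise.

Write $\langle f,g\rangle_n=\frac1n\sum_i f(x_i)g(x_i)$ and $\|g\|_n^2=\langle g,g\rangle_n$. For a vector $v\in\mathbb R^n$, similarly write $\langle v,g\rangle_n=\frac1n\sum_i v_ig(x_i)$. The empirical kernel matrix $K$ has entries $\mathbb K(x_i,x_j)/n$ and eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n\ge0$, and we assume $K\neq0$. The sampling operator $Ag=(g(x_i))_{i=1}^n/\sqrt n$ satisfies $AA^*=K$, so
$$\|g\|_n^2\le\hat\lambda_1\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H.\tag{1}$$

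### 2.2 Gradient update equation

Gradient descent in $\mathcal H$ on the loss $\mathcal L(f)=\frac1{2n}\sum_i(y_i-f(x_i))^2$ starts from $f_0=0$ and sets
$$f_{t+1}=f_t-\alpha_t\nabla\mathcal L(f_t),\qquad \nabla\mathcal L(f)=\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)\mathbb K(\cdot,x_i).\tag{2}$$
Appendix A checks that this is the update of [14]. As there, the step sizes are *valid*: they are non-increasing, they satisfy $0<\alpha_t\le\min\{1,1/\hat\lambda_1\}$, and the running sum $\eta_t=\sum_{\tau<t}\alpha_\tau$ diverges. They may depend on the design but not on the noise. We write $\Delta_t=f_t-f^*$.

## 3 Main results and their consequences

### 3.1 Stopping rules and general error bounds

The local empirical Rademacher complexity is
$$\widehat{\mathcal R}(\varepsilon)=\Big[\frac1n\sum_{j=1}^n\min\{\hat\lambda_j,\varepsilon^2\}\Big]^{1/2}.$$
The critical empirical radius $\hat\varepsilon_n$ is the least $\varepsilon>0$ with $\widehat{\mathcal R}(\varepsilon)\le\varepsilon^2/(2e\sigma)$. The stopping time of [14] is
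$$\widehat T=\min\big\{t\ge1:\ \widehat{\mathcal R}(\eta_t^{-1/2})>(2e\sigma\eta_t)^{-1}\big\}-1 .$$
By monotonicity (Appendix B), these definitions amount to
$$\widehat{\mathcal R}(\hat\varepsilon_n)=\frac{\hat\varepsilon_n^2}{2e\sigma},\qquad \eta_{\widehat T}\le\frac1{\hat\varepsilon_n^2}<\eta_{\widehat T+1}.\tag{3}$$

**Theorem 1.** *There is a universal constant $c_0>0$ such that, with probability at least $1-\exp(-c_0n\hat\varepsilon_n^2/\sigma^2)$, both of the following hold.*

*(a) Simultaneously for $t=1,\dots,\widehat T$,*
$$\|f_t-f^*\|_n^2+\frac1{\eta_t}\|f_t-f^*\|_{\mathcal H}^2\le\frac4{e\,\eta_t}.$$

*(b) At the stopping time,*
$$\|f_{\widehat T}-f^*\|_n^2+\hat\varepsilon_n^2\,\|f_{\widehat T}-f^*\|_{\mathcal H}^2\le3\,\hat\varepsilon_n^2.$$

*In addition, the following bound holds in expectation.*

*(c) If each $w_i$ has variance $\sigma^2$, then for every $t\ge1$, and in particular for $t>\widehat T$,*
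$$\mathbb E\|f_t-f^*\|_n^2\ \ge\ \frac{\sigma^2}{4n}\sum_{j=1}^n\min\{1,\eta_t\hat\lambda_j\}^2\ \ge\ \frac{\sigma^2}4\Big[\eta_t\widehat{\mathcal R}^2(\eta_t^{-1/2})\Big]^2 .$$

**Remarks.** Dropping the Hilbert-norm terms gives parts (a) and (b) of [14, Theorem 1], with $3$ in place of $12$. The proof gives $c_0=1/30240$. This value is small because we insist on the constant $4/e$; part (b) with the original constant $12$ holds with $c_0=1/7$.

The exponent in [14] is written as a multiple of $n\hat\varepsilon_n^2$, and is derived after normalizing $\sigma=1$. Ours implies it whenever $\sigma\le1$. For large $\sigma$, the factor $\sigma^{-2}$ is unavoidable. Indeed, replacing $(y,f^*,\sigma,\mathbb K,\alpha_t)$ by $(ay,af^*,a\sigma,a^2\mathbb K,\alpha_t/a^2)$ with $a\ge1$ multiplies $\hat\varepsilon_n$ by $a$ and leaves the events unchanged.

Part (c) differs from the statement in [14], which has the lower bound $\frac{\sigma^2}4\eta_t\widehat{\mathcal R}(\eta_t^{-1/2})$; the supporting Lemma 2 there has $\frac{\sigma^2}4\eta_t\widehat{\mathcal R}^2(\eta_t^{-1/2})$. **Both of these bounds are false in general**, even for Gaussian noise, as Section 3.2 shows. A condition on the variance is also needed, since $w=0$ is sub-Gaussian. When $f^*=0$, the first bound in (c) is within a factor of four of the exact risk, for every kernel and every $t$.

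For random design, let $x_1,\dots,x_n$ be i.i.d. from $\mathbb P$, and write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. Assume that $\mathcal H$ is separable and that the kernel is measurable with $\mathbb K(x,x)\le B^2$. The latter bound is equivalent to the condition in [14] that $\|f\|_\infty\le B$ on the unit ball. Let $\lambda_j$ be the population eigenvalues of the kernel, not all zero, and put
$$\mathcal R(\varepsilon)=\Big[\frac1n\sum_{j\ge1}\min\{\lambda_j,\varepsilon^2\}\Big]^{1/2}.$$
The critical population radius $\varepsilon_n$ is the positive solution of $\mathcal R(\varepsilon)=\varepsilon^2/(40\sigma)$.

**Theorem 2 (Random design).** *With probability at least $1-c_1\exp(-c_2n\varepsilon_n^2)$, we have $K\ne0$, $\ \varepsilon_n/20\le\hat\varepsilon_n\le\varepsilon_n$, and*
$$\|f_{\widehat T}-f^*\|_2^2\le6\,\varepsilon_n^2 .$$
*Here $c_1=2+B^2/(25\sigma^2)$ and $c_2=\min\{c_0/(400\sigma^2),\,1/(32B^2)\}$.*

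In [14, Theorem 2], the dependence of the constants on $\sigma$ and $B$ is suppressed, and the probability is expressed through the random radius $\hat\varepsilon_n$. We display the dependence and use the deterministic radius.

### 3.2 Some consequences for specific kernel classes

**Finite rank and polynomial eigendecay.** If the kernel has rank $m$, then $\mathcal R^2(\varepsilon)\le m\varepsilon^2/n$, so $\varepsilon_n^2\le1600\,\sigma^2m/n$. If $\lambda_j\le Cj^{-2\beta}$ with $\beta>1/2$, then
$$n\mathcal R^2(\varepsilon)\le\int_0^\infty\min\{Cu^{-2\beta},\varepsilon^2\}\,du=C'\varepsilon^{2-1/\beta},$$
so $\varepsilon_n^2\lesssim(\sigma^2/n)^{2\beta/(2\beta+1)}$. On its event, Theorem 2 therefore gives the rates found in [14] for these classes.

**The identity kernel.** This example refutes the original lower bound. Let $n=k^2$, $x_i=i$ and $\mathbb K(x,x')=\mathbf 1\{x=x'\}$, so that $K=I/n$. Take standard Gaussian noise, unit step sizes and $t=k$. Then
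$$\widehat{\mathcal R}(\eta_t^{-1/2})=\frac1k>\frac1{2ek},$$
so $t>\widehat T$. In the exact risk formula (8) below, the first term is at most $\|f^*\|_n^2\le1/n$, and the second is at most $(k/n)^2$. Hence the risk is at most $2/k^2$ for every $f^*$ in the unit ball. The two lower bounds of [14] equal $1/4$ and $1/(4k)$. Both fail for $k>8$, and no change of constant repairs them. Both bounds in Theorem 1(c) equal $1/(4k^2)$.

**Regular kernels.** Let $d$ be the number of eigenvalues with $\hat\lambda_j\ge1/\eta_t$. Suppose that $\sum_{j>d}\hat\lambda_j\le Cd/\eta_t$, a regularity condition of the type used in [17]. Then $n\eta_t\widehat{\mathcal R}^2(\eta_t^{-1/2})\le(1+C)d$, while the sum in (c) is at least $d$. For these kernels we recover the form of [14, Lemma 2]:
$$\mathbb E\|f_t-f^*\|_n^2\ge\frac{\sigma^2}{4(1+C)}\,\eta_t\widehat{\mathcal R}^2(\eta_t^{-1/2}).$$

### 3.3 Comparison with other proofs

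The proof of (a) and (b) in [14] diagonalizes the recursion, estimates the shrinkage matrices, factors the feature operator to bound the bias, and applies a Hanson–Wright inequality to the variance at each iteration. The passage to random design needs a second spectral calculation, with two more tail bounds, to control the Hilbert norm. It then invokes a localized uniform law, estimates of local Gaussian complexities, and Gaussian concentration.

Here, parts (a) and (b) are proved without solving the recursion or separating bias from variance. The Hilbert-norm bound is part of the same inequality, and one event covers all iterations. In contrast to [15, 16], no theory of localized or offset processes is needed, and the result concerns the actual iterate at the computable time $\widehat T$.

The individual tools are known, and we prove the versions that we use.

- Lemma 1 is the least-squares case of [13, Theorem 1].
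- Lemma 2(a) is a regularized form of the calculation of offset complexities for linear classes [10]. The norm in it is familiar from ridge regression [6].
- The Gaussian integral in Lemma 2(b) is the device used by Hsu, Kakade and Zhang [9].
- Lemma 3 is a matrix Bernstein inequality with intrinsic dimension, of the kind proved by Minsker [12]. We use the method of Ahlswede and Winter [1], with the function $\cosh-1$ as in [11]. Comparisons of empirical and population effective dimensions, like the one in Section 4.2, appear for instance in [4].

Our contribution is the observation that these tools suffice for the upper bounds of [14] with no loss in their explicit constants, together with the correction of the lower bound.

### 3.4 Connections to kernel ridge regression

Let $\hat f_\nu$ minimize $\mathcal L(f)+\|f\|_{\mathcal H}^2/(2\nu)$. Following [14], let $\hat\nu$ be the threshold at which $\widehat{\mathcal R}(\nu^{-1/2})=(4\sigma\nu)^{-1}$. The ridge estimate satisfies the same basic inequality as gradient descent, with $\nu$ in place of $\eta_t$. This gives the upper bounds of [14, Proposition 1].

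**Proposition 1.** *With probability at least $1-\exp(-n\hat\varepsilon_n^2/(700\sigma^2))$, we have $\|\hat f_\nu-f^*\|_n^2\le2/\nu$ for all $0<\nu\le\hat\nu$, and $\|\hat f_{\hat\nu}-f^*\|_n^2\le2\hat\varepsilon_n^2$.*

## 4 Proofs

The proof of Theorem 1 is given in full in Section 4.1. The one additional lemma needed for Theorem 2 is proved in Appendix C.

### 4.1 Proof of Theorem 1

We use one lemma about the algorithm and one about the noise. Put
$$E_t=\|\Delta_t\|_n^2+\frac1{\eta_t}\|\Delta_t\|_{\mathcal H}^2 .$$

**Lemma 1 (Basic inequality).** *For every $t\ge1$, we have $E_t\le1/\eta_t+2\langle w,\Delta_t\rangle_n$.*

**Lemma 2 (Noise bound).** *For $r>0$, let $Q=K(K+rI)^{-1}$ and $Z_r=w^{T}Qw/n$.*

*(a) For every $g\in\mathcal H$,*
$$2\langle w,g\rangle_n\le\tfrac16\big(\|g\|_n^2+r\|g\|_{\mathcal H}^2\big)+6Z_r.\tag{4}$$

*(b) For every $u>0$ and $s\in(0,1)$,*
$$\mathbb P[Z_r>ur]\le\exp\Big\{-\frac{s\,nr}{2\sigma^2}\Big(u-\frac{\sigma^2\widehat{\mathcal R}^2(\sqrt r)}{(1-s)r^2}\Big)\Big\}.\tag{5}$$

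We first deduce parts (a) and (b) of the theorem. Take $r=\hat\varepsilon_n^2$, so that $\sigma^2\widehat{\mathcal R}^2(\sqrt r)/r^2=1/(4e^2)$ by (3). Apply (5) with $u=1/27$ and $s=1/20$. Since $4e^2(1-s)>28$, the event $\{Z_r\le r/27\}$ has the required probability, with $c_0=\frac1{40}\big(\frac1{27}-\frac1{28}\big)$. We work on this event.

For $1\le t\le\widehat T$ we have $r\le1/\eta_t$. Lemma 1 and (4) then give $E_t\le1/\eta_t+E_t/6+6Z_r$, and therefore
$$E_t\le\frac65\Big(\frac1{\eta_t}+6Z_r\Big)\le\frac{22}{15\,\eta_t}<\frac4{e\,\eta_t}.\tag{6}$$
This proves (a).

If $\widehat T\ge1$, then (3) and the monotonicity of the steps give $1/r<\eta_{\widehat T+1}\le2\eta_{\widehat T}$. The left side of (b) is thus at most $E_{\widehat T}\le8r/e<3r$. If $\widehat T=0$, then $\Delta_0=-f^*$, and (1) and (3) give $\|f^*\|_n^2\le\hat\lambda_1\le1/\eta_1<r$. The left side of (b) is then at most $2r$. This proves (b). The choice $u=2/3$, $s=1/2$ gives instead the constants $12$ and $1/7$ mentioned in the remarks.

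#### 4.1.1 Proof of Lemma 1

Since the loss is quadratic,
$$\mathcal L(g)=\mathcal L(f)+\langle\nabla\mathcal L(f),g-f\rangle_{\mathcal H}+\tfrac12\|g-f\|_n^2 .$$
Expand both $\mathcal L(f_{\tau+1})$ and $\mathcal L(g)$ around $f_\tau$, subtract, and discard the term $-\frac12\|g-f_\tau\|_n^2$. By (1) we have $\alpha_\tau\|\cdot\|_n^2\le\|\cdot\|_{\mathcal H}^2$, so the update (2) gives
$$
\begin{aligned}
2\alpha_\tau\big(\mathcal L(f_{\tau+1})-\mathcal L(g)\big)&\le2\langle f_\tau-f_{\tau+1},f_{\tau+1}-g\rangle_{\mathcal H}+\|f_\tau-f_{\tau+1}\|_{\mathcal H}^2\\
&=\|f_\tau-g\|_{\mathcal H}^2-\|f_{\tau+1}-g\|_{\mathcal H}^2 .
\end{aligned}
$$
The choice $g=f_\tau$ shows that the loss never increases. Choosing $g=f^*$ and summing over $\tau<t$ therefore yields
$$2\eta_t\big(\mathcal L(f_t)-\mathcal L(f^*)\big)\le1-\|\Delta_t\|_{\mathcal H}^2.\tag{7}$$
It remains to substitute $2(\mathcal L(f_t)-\mathcal L(f^*))=\|\Delta_t\|_n^2-2\langle w,\Delta_t\rangle_n$. ∎

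#### 4.1.2 Proof of Lemma 2

(a) Let $v=(K+rI)^{-1}w$ and $h=\frac1n\sum_iv_i\mathbb K(\cdot,x_i)$. The vector of values of $h$ on the design is $Kv=Qw$, and the reproducing property gives $\langle h,g\rangle_{\mathcal H}=\langle v,g\rangle_n$. Since $w=Kv+rv$,
$$\langle w,g\rangle_n=\langle h,g\rangle_n+r\langle h,g\rangle_{\mathcal H}.$$
The right side is an inner product of $h$ and $g$, for which $h$ has squared norm $\langle w,h\rangle_n=Z_r$. Inequality (4) states that $g-6h$ has non-negative squared norm.

(b) Let $\gamma\sim N(0,Q)$ be independent of $w$, and let $q_j=\hat\lambda_j/(\hat\lambda_j+r)$ be the eigenvalues of $Q$. Integrating $\exp(\sqrt s\,\gamma^Tw/\sigma)$ in the two possible orders gives
$$\mathbb E\,e^{snZ_r/(2\sigma^2)}=\mathbb E\,e^{\sqrt s\,\gamma^Tw/\sigma}\le\mathbb E\,e^{s\gamma^T\gamma/2}=\prod_j(1-sq_j)^{-1/2}\le\exp\Big\{\frac{s\sum_jq_j}{2(1-s)}\Big\}.$$
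The last step uses $-\log(1-x)\le x/(1-x)$. Since $q_j\le\min\{\hat\lambda_j,r\}/r$, we have $\sum_jq_j\le n\widehat{\mathcal R}^2(\sqrt r)/r$. Markov's inequality now gives (5). ∎

#### 4.1.3 The lower bound

By (2), step $\tau$ multiplies the residual vector by $I-\alpha_\tau K$. The fitted values are therefore $My$, where $M=I-\prod_{\tau<t}(I-\alpha_\tau K)$. Writing $F^*=(f^*(x_i))_{i=1}^n$, we obtain
$$\mathbb E\|\Delta_t\|_n^2=\frac1n(F^*)^T(I-M)^2F^*+\frac{\sigma^2}n\sum_jm_j^2,\qquad m_j=1-\prod_{\tau<t}(1-\alpha_\tau\hat\lambda_j).\tag{8}$$
Let $u_j=\min\{1,\eta_t\hat\lambda_j\}$. Since each $\alpha_\tau\hat\lambda_j$ lies in $[0,1]$,
$$u_j/2\le1-e^{-\eta_t\hat\lambda_j}\le m_j\le u_j .$$
This proves the first inequality in (c), and its sharpness when $f^*=0$. The second is the Cauchy–Schwarz inequality, because $\frac1n\sum_ju_j=\eta_t\widehat{\mathcal R}^2(\eta_t^{-1/2})$. The proof of Theorem 1 is complete. ∎

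### 4.2 Proof of Theorem 2

Theorem 1(b) already controls the Hilbert norm of the error. It remains to compare the empirical and population norms, and the two critical radii. One lemma does both.

**Lemma 3.** *Let $z_1,\dots,z_n$ be i.i.d. in a separable Hilbert space, with $\|z_i\|^2\le b$. Suppose that $C=\mathbb E[z_i\otimes z_i]$ satisfies $C\preceq I$ and $\operatorname{tr}C\le N$. Then*
$$\mathbb P\Big[\Big\|\frac1n\sum_iz_i\otimes z_i-C\Big\|_{\rm op}>\frac12\Big]\le\frac{32\,bN}n\,e^{-n/(32b)}.$$

Define operators on $\mathcal H$ by $\widehat\Sigma=\frac1n\sum_i\mathbb K(\cdot,x_i)\otimes\mathbb K(\cdot,x_i)$ and $\Sigma=\mathbb E\widehat\Sigma$. Their quadratic forms are $\|g\|_n^2$ and $\|g\|_2^2$, and their non-zero eigenvalues are the non-zero $\hat\lambda_j$ and $\lambda_j$, respectively. Set $r=\varepsilon_n^2$ and $N=\sum_j\lambda_j/(\lambda_j+r)$. The inequalities
$$\frac\lambda{\lambda+r}\le\frac{\min\{\lambda,r\}}r\le\frac{2\lambda}{\lambda+r}\tag{9}$$
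give $N\le nr/(1600\sigma^2)\le2N$. If $N<1$, then $c_1e^{-c_2nr}\ge2e^{-8c_0}>1$ and there is nothing to prove. So assume $N\ge1$.

Apply Lemma 3 to the vectors $z_i=(\Sigma+rI)^{-1/2}\mathbb K(\cdot,x_i)$, and again to the scalars $\|z_i\|_{\mathcal H}/\sqrt N$. In both cases its hypotheses hold with this $N$ and with $b=B^2/r$. Outside an event of probability at most $\frac{B^2}{25\sigma^2}e^{-nr/(32B^2)}$, we obtain
$$\tfrac12(\Sigma+rI)\preceq\widehat\Sigma+rI\preceq\tfrac32(\Sigma+rI),\qquad\tfrac12N\le\operatorname{tr}\big[\widehat\Sigma(\Sigma+rI)^{-1}\big]\le\tfrac32N.\tag{10}$$

Fix a design satisfying (10). Inversion reverses the operator order, so $\operatorname{tr}[\widehat\Sigma(\widehat\Sigma+rI)^{-1}]$ lies between $N/3$ and $3N$. In particular $K\ne0$. By (9), the ratio $\widehat{\mathcal R}^2(\varepsilon_n)/\mathcal R^2(\varepsilon_n)$ lies between $1/6$ and $6$, whence
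$$\frac{\varepsilon_n^2}{100\,\sigma}\le\widehat{\mathcal R}(\varepsilon_n)\le\frac{\varepsilon_n^2}{16\,\sigma}.$$
The upper bound gives $\hat\varepsilon_n\le\varepsilon_n$. Since $\widehat{\mathcal R}(\varepsilon)/\varepsilon$ is non-increasing, the lower bound then gives $\hat\varepsilon_n/(2e\sigma)\ge\varepsilon_n/(100\sigma)$, so $\hat\varepsilon_n\ge\varepsilon_n/20$.

Conditionally on this design, Theorem 1(b) thus fails with probability at most $e^{-c_0nr/(400\sigma^2)}$. When it holds, the first inequality in (10) gives
$$\|\Delta_{\widehat T}\|_2^2\le2\|\Delta_{\widehat T}\|_n^2+\varepsilon_n^2\|\Delta_{\widehat T}\|_{\mathcal H}^2\le\frac{2\varepsilon_n^2}{\hat\varepsilon_n^2}\Big(\|\Delta_{\widehat T}\|_n^2+\hat\varepsilon_n^2\|\Delta_{\widehat T}\|_{\mathcal H}^2\Big)\le6\varepsilon_n^2 .$$
Adding the failure probabilities completes the proof. ∎

### 4.3 Proof of Proposition 1

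Let $\Delta=\hat f_\nu-f^*$. The optimality condition is $\nabla\mathcal L(\hat f_\nu)=-\hat f_\nu/\nu$, so convexity gives
$$2\nu\big(\mathcal L(\hat f_\nu)-\mathcal L(f^*)\big)\le-2\langle\hat f_\nu,\Delta\rangle_{\mathcal H}=\|f^*\|_{\mathcal H}^2-\|\hat f_\nu\|_{\mathcal H}^2-\|\Delta\|_{\mathcal H}^2\le1-\|\Delta\|_{\mathcal H}^2 .$$
This is (7) with $\nu$ in place of $\eta_t$. Put $r=1/\hat\nu$. As in (6), for every $\nu\le\hat\nu$ we get $\|\Delta\|_n^2\le\frac65(1/\nu+6Z_r)$, which is at most $2/\nu$ when $Z_r\le r/9$. By (5) with $s=1/3$, this event fails with probability at most $\exp(-5nr/(1728\sigma^2))$.

Finally, $4<2e$ implies $r\le\hat\varepsilon_n^2$. The monotonicity of $\widehat{\mathcal R}(\varepsilon)/\varepsilon$ then gives $\sqrt r/4\ge\hat\varepsilon_n/(2e)$, so $r\ge\hat\varepsilon_n^2/2$. Both claims follow. ∎

## 5 Discussion

The upper bounds for the critical-radius stopping rule rest on two facts: the iterates satisfy inequality (7), and the quadratic form $Z_r$ is small at $r=\hat\varepsilon_n^2$. The algorithm enters part (a) only through (7), which explains why early stopping and ridge regression obey the same bounds.

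The lower bound behaves differently. The variance of an iterate is governed by $\sum_j\min\{1,\eta_t\hat\lambda_j\}^2$, whereas the stopping rule uses the same sum without the squares. The two are comparable for regular kernels, but the identity kernel shows that they can be far apart. In general, then, the local Rademacher complexity bounds the variance from above without determining its order.

## Appendix A. Derivation of gradient descent updates

The iterates (2) can be written as $f_t=n^{-1/2}\sum_i\omega_i^t\,\mathbb K(\cdot,x_i)$, where $\omega^0=0$ and $\omega^{t+1}=\omega^t-\alpha_t(K\omega^t-y/\sqrt n)$. Hence $\theta^t=\sqrt K\omega^t$ satisfies
$$\theta^{t+1}=\theta^t-\alpha_t\big(K\theta^t-\sqrt K\,y/\sqrt n\big),$$
which is the recursion in [14]. The vector $\theta^t$ determines $f_t$, because coefficients in the null space of $K$ represent the zero function.

## Appendix B. Properties of the empirical Rademacher complexity

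The function
$$\widehat{\mathcal R}(\varepsilon)/\varepsilon=\Big[\frac1n\sum_j\min\{\hat\lambda_j/\varepsilon^2,1\}\Big]^{1/2}$$
is positive, continuous and non-increasing. Hence $\widehat{\mathcal R}(\varepsilon)/\varepsilon^2$ decreases strictly and continuously from $\infty$ to $0$. It equals $1/(2e\sigma)$ only at $\hat\varepsilon_n$, and the inequality in the definition of $\widehat T$ holds exactly when $\eta_t>1/\hat\varepsilon_n^2$. Since $\eta_0=0$ and $\eta_t\to\infty$, this proves (3). The same reasoning shows that $\varepsilon_n$ and $\hat\nu$ are well defined.

## Appendix C. Proof of Lemma 3

It suffices to treat finite dimension. Indeed, projection $\Pi_k$ onto the first $k$ vectors of an orthonormal basis preserves the hypotheses, and $\|\Pi_kX\Pi_k\|_{\rm op}$ increases to $\|X\|_{\rm op}$ for every bounded operator $X$.

We use the Golden–Thompson inequality [7, 8]: for real symmetric matrices $S$ and $D$ of the same size,
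$$\operatorname{tr}e^{S+D}\le\operatorname{tr}(e^Se^D).$$

Let $D_i=(z_i\otimes z_i-C)/(4b)$. Then $\mathbb ED_i=0$, $\|D_i\|_{\rm op}\le1$ and $\mathbb ED_i^2\preceq C/(16b)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb Ee^{\pm D_i}\preceq I+\frac C{16b}.$$
Put $S_k=D_1+\dots+D_k$ and $\Phi_k=\mathbb E\operatorname{tr}(\cosh S_k-I)$, so that $\Phi_0=0$. Apply the Golden–Thompson inequality to $\pm(S_{k-1}+D_k)$, use independence, and average over the two signs. This gives
$$\Phi_k\le\Phi_{k-1}+\frac{\mathbb E\operatorname{tr}(C\cosh S_{k-1})}{16b}\le\Phi_{k-1}+\frac{\Phi_{k-1}+N}{16b},$$
where the second step uses $\cosh S_{k-1}-I\succeq0$, $C\preceq I$ and $\operatorname{tr}C\le N$. Consequently $\Phi_n\le N(e^a-1)$, where $a=n/(16b)$.

The event in the lemma is $\|S_n\|_{\rm op}>2a$. On this event,
$$\operatorname{tr}(\cosh S_n-I)\ge2\sinh^2a\ge\tfrac12(e^a-1)^2 .$$
By Markov's inequality, its probability is at most $2N/(e^a-1)\le(2N/a)e^{-a/2}$, which is the stated bound. ∎

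## References

1. R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 2002.
2. Y. Averyanov and A. Celisse. Early stopping and polynomial smoothing in regression with reproducing kernels. arXiv:2007.06827.
3. F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity* 23, 2007.
4. G. Blanchard, P. Mathé and N. Mücke. Lepskii principle in supervised learning. arXiv:1905.10764.
5. P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98, 2003.
6. A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
7. S. Golden. Lower bounds for the Helmholtz function. *Phys. Rev.* 137, 1965.
8. C. J. Thompson. Inequality with applications in statistical mechanics. *J. Math. Phys.* 6, 1965.
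9. D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.
10. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
11. D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.
12. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.
13. S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
14. G. Raskutti, M. J. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. arXiv:1306.3574; *J. Mach. Learn. Res.* 15:335–366, 2014.
15. T. Vaškevičius, V. Kanade and P. Rebeschini. The statistical complexity of early-stopped mirror descent. *NeurIPS*, 2020; arXiv:2002.00189.
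16. Y. Wei, F. Yang and M. J. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. *NeurIPS*, 2017; arXiv:1707.01543.
17. Y. Yang, M. Pilanci and M. J. Wainwright. Randomized sketches for kernels: fast and optimal non-parametric regression. arXiv:1501.06195.
18. Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.* 26, 2007.
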